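# A Short Proof of Sublinear Policy Regret for Improving Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the bandit model of Heidari, Kearns and Roth, in which the reward of an arm is a monotone function of how often it has been pulled. Their main result concerns increasing, concave rewards: an elimination algorithm has sublinear policy regret, with an optimal dependence on the time needed to single out the best arm. We give a short proof for the same algorithm under the same assumptions. One chain of inequalities shows that, with $n$ arms and horizon $T$, the regret is at most $nt+T^2\Delta(t)$ for every $t\ge2$, where $\Delta(t)$ is the largest increment of a reward curve at pull $t$. Sublinearity follows by taking $t$ to be a small fraction of $T$. The argument does not classify arms by their asymptotes, avoids an incorrect limit in the original proof, and yields explicit rates. We also include brief proofs of the other regret bounds for increasing and decreasing rewards.

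## 1 Introduction

In many bandit problems, pulling an arm changes what that arm will pay later. A worker may get better at a task with practice, or tire of it. The appropriate benchmark is then the best sequence of pulls that could have been made, and the shortfall against it is called *policy regret* [Arora *et al.*, 2012].

[Heidari *et al.*, 2016] study this benchmark for unknown monotone reward curves. For increasing and concave curves they propose an algorithm $\mathcal A_1$, which pulls the arms in turn and discards an arm once linear extrapolation proves it suboptimal. Their main result has two parts. The regret of $\mathcal A_1$ is at most $n\tau(T)$, where $\tau(T)$ is the time needed to single out the best arm, and this is optimal (their Theorem 1). On every fixed instance, the regret is $o(T)$ (their Theorem 2).

Most of the work lies in the second part, because $\tau(T)$ need not be $o(T)$. The original proof first observes that the best arm eventually has the largest asymptote. It then argues by contradiction that arms with smaller asymptotes are discarded within $o(T)$ phases. Finally, it sorts the remaining arms by how long they survive and compares the limits of their average rewards.

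Our goal is to replace these three steps with one observation: *an arm that survives phase $t$ already pays within $T\Delta(t)$ of the optimal average reward.* We therefore never need to know which arms are discarded, or when. We only need a phase at which $T\Delta(t)$ is small. The next example shows that this phase must be chosen with some care.

**Example 1** *Let $f_1(t)=3/4$ and $f_2(t)=\frac{t}{2(t+1)}$, so that $\Delta(t)=\frac1{2t(t+1)}$. At $t=\lceil T^{1/3}\rceil$ the second curve is close to its limit $1/2$, yet $T\Delta(t)\to\infty$. At $t=\lceil\varepsilon T\rceil$, for any fixed $\varepsilon>0$, we have $T\Delta(t)\to0$.*

The proof of Lemma 1 in [Heidari *et al.*, 2016] asserts that $T$ times the increment at $\gamma_T$ tends to zero because the sequence $\gamma_T$ is increasing and unbounded. Example 1 shows that this inference fails. The lemma itself is true, and we recover it as a by-product.

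Section 2 fixes the model. Section 3 treats increasing rewards, and the new argument is the proof of Theorem 2. Section 4 treats decreasing rewards. Theorems 1–3 are numbered as in the original paper, and no proof relies on an outside result.

### 1.1 Related Work

To our knowledge, the original argument is the only published proof that $\mathcal A_1$ has sublinear regret. [Lindner *et al.*, 2021] prove sublinear regret for a different algorithm on the wider class of single-peaked curves, again by separating arms according to their asymptotes. [Li *et al.*, 2020] adapt elimination to the objective of maximizing the largest observed reward.

The closest analysis is that of [Metelli *et al.*, 2022] (see also [Fiandri *et al.*, 2024]). They bound the regret of an optimistic index algorithm by a sum of powers of the increments, and the idea of charging regret to $T$ times an increment is already present there. Their algorithm pulls only the arm with the highest optimistic index. Their theorem does not cover $\mathcal A_1$, which may keep pulling an arm whose optimistic estimate is below the optimum. Our proof covers such arms, and it evaluates the increments at a single phase instead of summing errors over the run.

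The tools we use are standard. Bounding the gap of a surviving arm by the widths of two intervals is the usual analysis of successive elimination [Even-Dar *et al.*, 2006; Slivkins, 2019]. The fact that $t\Delta(t)\to0$ is Olivier's theorem on series with decreasing terms [Olivier, 1827], whose one-line proof we include. [Blum and Ravichandran, 2025] also extrapolate each curve after a fixed fraction of the horizon, in order to estimate the scale of the rewards. Our contribution is to see that these tools give the whole sublinearity theorem for $\mathcal A_1$, together with a finite-horizon bound.

We claim no novelty for the remaining proofs, which are included for completeness. The averaging proof of Proposition 1 appears, for example, in [Li, 2026]. The upper bounds in Theorems 1 and 3 condense the original arguments. The lower bound in Theorem 1 uses curves like those of [Patil *et al.*, 2023], and both lower bounds use the counting argument of [Blum and Ravichandran, 2025; Li, 2026].

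## 2 Model and Preliminaries

There are $n$ arms and a known horizon $T$. The $t$th pull of arm $i$ pays $f_i(t)\in[0,1]$, and we write $F_i(t)=f_i(1)+\dots+f_i(t)$. An algorithm makes one pull per step and sees only the rewards it collects. Its total reward is $r(\mathcal A)$. Let OPT be a best sequence of $T$ pulls. The *policy regret* of $\mathcal A$ is $r(\mathrm{OPT})-\mathbb E\,r(\mathcal A)$. It is *sublinear* if it is $o(T)$ as $T\to\infty$ with the curves held fixed.

The words "increasing" and "decreasing" are meant in the weak sense. For $t\ge2$, put
$$\Delta_i(t)=f_i(t)-f_i(t-1),\qquad \Delta(t)=\max_i\Delta_i(t).$$
The curve $f_i$ is *concave* if $\Delta_i$ is decreasing.

## 3 Increasing Reward Functions

### 3.1 The Offline Setting

Fix an arm $k^*$ that maximizes $F_k(T)$. It may depend on $T$.

**Proposition 1** *If all the curves are increasing, then $r(\mathrm{OPT})=F_{k^*}(T)$.*

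**Proof** The running averages of an increasing sequence increase. Hence a policy that pulls each arm $i$ exactly $T_i$ times earns
$$\sum_iF_i(T_i)\le\sum_i\frac{T_i}{T}F_i(T)\le F_{k^*}(T).$$
Pulling only $k^*$ attains this value. ∎

### 3.2 The Online Setting

Suppose now that the curves are increasing and concave. For $2\le t\le s\le T$,
$$f_i(t)\le f_i(s)\le\min\{1,\ f_i(t)+(s-t)\Delta_i(t)\}.$$
Summing over $s>t$ gives a *pessimistic* and an *optimistic* estimate of $F_i(T)$, both available after $t$ pulls:
$$q_i^t=F_i(t)+(T-t)f_i(t),\qquad p_i^t=F_i(t)+\sum_{s=t+1}^T\min\{1,\ f_i(t)+(s-t)\Delta_i(t)\}.$$
Since $\sum_{s=t+1}^T(s-t)\le T^2/2$, they satisfy
$$q_i^t\ \le\ F_i(T)\ \le\ p_i^t\ \le\ q_i^t+\tfrac12T^2\Delta(t).\tag{1}$$

> **Algorithm 1** ($\mathcal A_1$, from [Heidari *et al.*, 2016])
>
> Start with $S=\{1,\dots,n\}$. In phase $t=1,2,\dots$, until $T$ pulls have been made:
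>
> 1. Pull each arm of $S$ once.
> 2. If $t\ge2$, remove from $S$ each arm $i$ such that $q_j^t>p_i^t$ for some $j\in S$.

When only one arm is left, each further phase is a single pull of that arm.[^1]

The arm $k^*$ is never removed, since (1) gives $q_j^t\le F_j(T)\le F_{k^*}(T)\le p_{k^*}^t$ for every $j$. Every arm in $S$ is therefore tested against it, and
$$q_{k^*}^t\le p_i^t\quad\text{for every arm $i$ that survives phase $t\ge2$.}\tag{2}$$

For $k\ne k^*$, let $\tau_k(T)$ be the least $t\in\{2,\dots,T\}$ with $q_{k^*}^t>p_k^t$, or $\infty$ if there is none. Let $\tau(T)=\max_{k\ne k^*}\tau_k(T)$.

**Theorem 1** *For increasing, concave curves with values in $[0,1]$,*
$$r(\mathrm{OPT})-r(\mathcal A_1)\le n\tau(T).$$
*Conversely, for all integers $n,\tau\ge2$ and $T\ge n\tau$, every (possibly randomized) algorithm has policy regret $\Omega(n\tau)$ on some such instance with $\tau(T)=\tau$.*

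**Proof** By (2), each arm other than $k^*$ is pulled at most $\tau(T)$ times. If $k^*$ is pulled $N$ times, the regret is at most $F_{k^*}(T)-F_{k^*}(N)\le T-N\le n\tau(T)$.

For the converse, give a uniformly random arm $k^*$ the curve $f(t)=\min\{1,t/(n\tau)\}$, and give the others $g(t)=f(\min\{t,\tau-1\})$. All arms have the same estimates for $t<\tau$, while $p_k^\tau=q_k^\tau<q_{k^*}^\tau$ for $k\neq k^*$. Thus $\tau(T)=\tau$.

Fix the algorithm's random bits, and consider its first $s=\lfloor3n\tau/4\rfloor$ steps when *every* arm follows $g$. At most $3n/4$ arms receive $\tau$ or more pulls. With probability at least $1/4$, the arm $k^*$ is not among them, and then the real run has the same first $s$ steps.

At step $u$, OPT earns $f(u)$ and the algorithm never earns more. On the event above, it earns at most $g(u)$ for $u\le s$. As $s-\tau+1\ge n\tau/4$, the expected regret is at least
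$$\frac14\sum_{u=\tau}^s\frac{u-\tau+1}{n\tau}\ \ge\ \frac{(s-\tau+1)^2}{8n\tau}\ \ge\ \frac{n\tau}{128}.$$
Averaging over the random bits, some fixed choice of $k^*$ gives at least this much. ∎

We now turn to sublinearity.

**Theorem 2** *For increasing, concave curves with values in $[0,1]$, and every integer $t\ge2$,*
$$r(\mathrm{OPT})-r(\mathcal A_1)\le nt+T^2\Delta(t).\tag{3}$$
*Consequently, $\mathcal A_1$ has sublinear policy regret on every such instance.*

The plan is to give up the first $t$ phases and compare each later pull with the optimal average reward $r(\mathrm{OPT})/T$.

**Proof** If $T\le nt$, then (3) is trivial. Otherwise phase $t$ is completed. Let $i$ be any arm that survives it, and put $w=\frac12T^2\Delta(t)$. Using in turn Proposition 1, (1), (2), (1) and $F_i(t)\le tf_i(t)$, we get
$$r(\mathrm{OPT})=F_{k^*}(T)\ \le\ q_{k^*}^t+w\ \le\ p_i^t+w\ \le\ q_i^t+2w\ \le\ Tf_i(t)+T^2\Delta(t).\tag{4}$$
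Since $f_i$ is increasing, every pull after phase $t$ falls short of $r(\mathrm{OPT})/T$ by at most $T\Delta(t)$. There are at most $nt$ earlier pulls, and each falls short by at most $1$. This proves (3).

Now fix $\varepsilon>0$ and take $t=2m$ with $m=\lceil\varepsilon T\rceil$. Concavity gives $m\Delta_i(2m)\le f_i(2m)-f_i(m)$ for every arm, so (3) yields
$$\frac{r(\mathrm{OPT})-r(\mathcal A_1)}{T}\ \le\ \frac{2nm}{T}+\frac1\varepsilon\max_i\big(f_i(2m)-f_i(m)\big).$$
Bounded increasing sequences converge, so the right side tends to $2n\varepsilon$ as $T\to\infty$. Since $\varepsilon$ was arbitrary, the regret is $o(T)$. ∎

We remark that Lemma 1 of [Heidari *et al.*, 2016], which we did not need, follows as well. It states that $\tau_i(T)=o(T)$ if $\lim f_i<\lim f_j$ for some arm $j$. Fix $0<\varepsilon<1/2$ and let $t=2\lceil\varepsilon T\rceil$. If $q_{k^*}^t\le p_i^t$, then (4) gives $F_j(T)/T\le f_i(t)+o(1)$, which is false for large $T$. Hence $\tau_i(T)\le2\lceil\varepsilon T\rceil$ for all large $T$.

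### 3.3 Rates

One phase was enough for Theorem 2. Applying (4) at every phase gives sharper rates.

**Corollary 1** *Under the assumptions of Theorem 2,*
$$r(\mathrm{OPT})-r(\mathcal A_1)\le2n+n\sum_{t=2}^T\min\{1,T\Delta(t)\}.$$
*If $\Delta(t)\le Ct^{-c}$ for all $t\ge2$, where $c>1$, the regret is at most $2n+\frac{c}{c-1}\,n\,(CT)^{1/c}$.*

**Proof** The first two phases cost at most $2n$. For $t\ge2$, phase $t+1$ has at most $n$ pulls, and by (4) each falls short of $r(\mathrm{OPT})/T$ by at most $\min\{1,T\Delta(t)\}$. For the second claim, bound the sum by $\int_0^\infty\min\{1,CTx^{-c}\}\,dx=\frac c{c-1}(CT)^{1/c}$. ∎

Thus $\mathcal A_1$ already achieves the rate $nT^{1/c}$ that [Metelli *et al.*, 2022] obtain, up to logarithmic factors, for their optimistic algorithm.

In Example 1 the corollary gives $O(\sqrt T)$, and this is the true order of the regret of $\mathcal A_1$. Indeed, for $2\le t\le\sqrt T/4$, the extrapolation of $f_2$ reaches $1$ by pull $t+2t(t+1)\le T/4$. Hence $p_2^t\ge3T/4=q_1^t$, and arm 2 survives. It is therefore pulled at least $\lfloor\sqrt T/4\rfloor$ times, at a cost of at least $1/4$ each.

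## 4 Decreasing Reward Functions

For decreasing curves, [Heidari *et al.*, 2016] use a greedy algorithm $\mathcal A_2$. It pulls each arm once, and from then on pulls an arm whose most recent reward is largest.

**Theorem 3** *For decreasing curves with values in $[0,1]$,*
$$r(\mathrm{OPT})-r(\mathcal A_2)\le n.$$
*Conversely, for $T\ge n\ge2$, every (possibly randomized) algorithm has policy regret $\Omega(n)$ on some such instance.*

**Proof** We may assume $T\ge n$. Suppose $\mathcal A_2$ pulls arm $k$ exactly $T_k$ times, and let $\lambda=\max_kf_k(T_k)$. After the first $n$ steps, the largest of the most recent rewards never increases, and it ends at $\lambda$. So $f_k(t)\ge\lambda$ for $t<T_k$, because $f_k(t)$ was the largest when arm $k$ was pulled again. Also $f_k(t)\le\lambda$ for $t\ge T_k$.

Subtract $\lambda$ from every reward, which leaves the regret unchanged. Now $\mathcal A_2$ collects every positive reward that exists. It also collects at most one negative reward per arm, each at least $-1$. Its regret is therefore at most $n$.

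For the converse, let a uniformly random arm always pay $1$ and the others always pay $0$. Fix the algorithm's random bits. When all arms pay $0$, its first $\lfloor n/2\rfloor$ steps touch at most half the arms. So with probability at least $1/2$, it earns nothing in those steps of the real run. The expected regret is at least $\frac12\lfloor n/2\rfloor$, and some fixed choice of the paying arm gives at least this much. ∎

## 5 Future Directions

The sublinearity of $\mathcal A_1$ rests on a single fact, that every surviving arm pays well once the curves are nearly flat. This view suggests two questions.

- **The exact regret of elimination.** Corollary 1 is tight on Example 1. It can be loose elsewhere, since $\Delta(t)$ includes arms that have already been discarded. Is there an equally simple expression that matches the regret of $\mathcal A_1$, up to a constant factor, on every instance?
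- **Single-peaked curves.** Our proof uses the facts that one arm is optimal and that a survivor's rewards never fall. Both can fail for the curves of [Lindner *et al.*, 2021]. Does their theorem also follow from one finite-horizon inequality like (3)?

[^1]: We let $t$ count pulls, as the text of [Heidari *et al.*, 2016] does. Their pseudocode starts its counter after the first sweep. Under that indexing, the proof of Theorem 2 is unchanged except that $nt$ becomes $n(t+1)$. It also makes no difference to the proofs whether the removals in a phase are made together or one at a time.
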